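# Tight Approximation Bounds for the Checkpoint Problem on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *maximum checkpoint* (*MCP*) problem we are given a graph, source-destination pairs, and paths joining them. We seek a multicut that minimizes the largest number of cut edges on any of the paths. On trees, Hajiaghayi, Khandekar, Kortsarz and Mestre gave a solution of cost $2\,\mathsf{opt}+1$ and showed that it is NP-hard to tell $\mathsf{opt}=1$ from $\mathsf{opt}\ge2$. They asked whether the ratio 2 can be beaten asymptotically.

We answer this question and determine the best polynomial-time guarantee on $n$-vertex trees, assuming $\mathrm P\ne\mathrm{NP}$. Our algorithm returns a solution of cost at most
$$\mathsf{opt}+\min\{\mathsf{opt},\ \log_2 n+2\}.$$
For every constant $k$, we show that it is NP-hard to distinguish $\mathsf{opt}\le k$ from $\mathsf{opt}\ge 2k$, so not even one checkpoint can be saved. For every fixed $\varepsilon>0$ and every efficiently computable $k=k(n)$ between a large constant and $n^{1-\varepsilon}$, it is NP-hard to distinguish $\mathsf{opt}\le k$ from $\mathsf{opt}\ge k+(1-\varepsilon)\min\{k,\log_2n\}$. This second bound uses the recent 4-to-1 games theorem of Fei, Minzer and Wang.

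Finally, the same authors asked for non-trivial approximations for two *shortest distance* variants of the problem. We show that both are NP-hard to approximate within $n^{1-\varepsilon}$, even on graphs of treewidth two.

## 1 Introduction

A transit operator who lets passengers board without showing a ticket must decide where to send inspectors. Every trip should pass an inspection, and no trip should be interrupted too often. These aims conflict because trips overlap: an inspection placed for one short trip is also felt by every long trip that contains it.

Hajiaghayi, Khandekar, Kortsarz and Mestre [14] modeled this as a cut problem. The inspected edges, called *checkpoints*, must separate each source from its destination. The cost is the largest number of checkpoints on a prescribed route. Trees are the basic case, since there the route of each pair is determined.

The known upper and lower bounds for trees both involve the number 2, but they are far apart. The algorithm may lose a factor 2 at every value of the optimum. The lower bound only says that optimum 1 cannot be told from optimum 2, which leaves room for an algorithm that is never off by more than one checkpoint. In this paper we close this gap.

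### 1.1 Related work

For trees, [14] gives a solution of cost $2\,\mathsf{opt}+1$, the hardness result just mentioned, and an exact algorithm when every source is an ancestor of its destination. Nelson [19] independently obtained an exact algorithm for paths and an asymptotic ratio 2 for trees. For general graphs, [14] gives ratio $O(\sqrt{n\log n/\mathsf{opt}})$. We know of no later improvement for trees.

Minimizing the total weight of a multicut in a tree admits ratio 2 [11]. On trees, *MCP* is a special case of minimum membership set cover [17]. Other min-max cut problems measure the cut under several arbitrary cost functions [16], at each vertex [8], or around each component [3].

Our first algorithm solves a system of *max-atoms*, that is, inequalities $y_u\le\max\{y_v,y_w\}+c$ [6]. Our first reduction decodes a Boolean function by its relevant coordinates, as Austrin, Guruswami and Håstad do for $(2+\varepsilon)$-SAT [4].

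Our second reduction passes through graph coloring. It follows the route from $d$-to-1 games taken by Dinur, Mossel and Regev [9] and by Guruswami and Sandeep [12], and it uses arc digraphs [15, 23]. The coloring statement we need is related to a conjecture of Brakensiek and Guruswami [7] (see [5]). It is only a tool here, and we include its proof.

**Notation and problem definitions.** Graphs have $n$ vertices and logarithms are to base 2. The pairs are $(s_i,t_i)$, with $s_i\ne t_i$. Each comes with a nonempty set $\mathcal P_i$ of $s_i$-$t_i$ paths, and $\mathcal P=\bigcup_i\mathcal P_i$. A *multicut* is an edge set $E'$ whose removal separates every pair. We write $\mathsf{cp}_{E'}(p)=|p\cap E'|$ and denote the optimum value by $\mathsf{opt}$. A path in a rooted tree is *ascending* if one end is an ancestor of the other.

**Definition 1.** *MCP asks for a multicut $E'$ minimizing $\max_{p\in\mathcal P}\mathsf{cp}_{E'}(p)$.*

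**Definition 2.** *The shortest distance variants ask for a multicut $E'$ minimizing $\max_i\min_p\mathsf{cp}_{E'}(p)$. In the free variant, $p$ ranges over all $s_i$-$t_i$ paths. In the listed variant, it ranges over $\mathcal P_i$.*

**Our results.** First, we give a polynomial-time algorithm for *MCP* in trees with cost at most $\mathsf{opt}+\min\{\mathsf{opt},\log n+2\}$ (Theorem 2.3). Our main results show that both terms of the minimum are best possible unless $\mathrm P=\mathrm{NP}$.

For every constant $k\ge2$, it is NP-hard to distinguish trees with $\mathsf{opt}\le k$ from trees with $\mathsf{opt}\ge2k$ (Theorem 3.7). This matches the algorithm exactly. It also rules out every guarantee $(2-\varepsilon)\mathsf{opt}+O(1)$, which answers the question of [14]. The proof uses only the standard hardness of Label Cover.

Next, we let $k$ grow. For fixed $\varepsilon>0$ and efficiently computable $k(n)$ with $k_0(\varepsilon)\le k(n)\le n^{1-\varepsilon}$, it is NP-hard to distinguish $\mathsf{opt}\le k$ from $\mathsf{opt}\ge k+(1-\varepsilon)\min\{k,\log n\}$ (Theorem 4.6). Thus the threshold is a factor 2 until the optimum reaches $\log n$. After that it is an additive $\log n$, with leading constant exactly 1. This result relies on the theorem of Fei, Minzer and Wang [10].

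Finally, both shortest distance variants are NP-hard to approximate within $n^{1-\varepsilon}$, even at treewidth two (Theorem 5.1). Since every multicut is an $n$-approximation, this settles the other two variants left open in [14].

## 2 Approximations for *MCP* in trees

Root the tree arbitrarily, and let $a_i$ be the lowest common ancestor of $s_i$ and $t_i$.

**Ascending budgets.** A *budget* $(u,v,b)$, where $u$ is an ancestor of $v$, allows at most $b$ checkpoints between $u$ and $v$. Given arbitrary pairs and a set of budgets, consider the following system in integer variables.

$$y_u\le y_v\qquad\text{for } u \text{ the parent of } v,\tag{1}$$
$$y_{a_i}\le\max\{y_{s_i},y_{t_i}\}-1\qquad\text{for every pair},\tag{2}$$
$$y_v\le y_u+b\qquad\text{for every budget }(u,v,b).\tag{3}$$

Each inequality has the form $y_w\le g(y)$ with $g$ monotone.

**Algorithm** LOWER

1. $y_v\leftarrow n-1$ for every vertex $v$
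2. **while** some inequality $y_w\le g(y)$ is violated **do**
3. &emsp; $y_w\leftarrow g(y)$, and **if** $y_w<0$ **then return** failure
4. **return** the edges whose two ends have different $y$-values

**Lemma 2.1.** *In polynomial time,* LOWER *finds a multicut respecting all budgets, or correctly reports that none exists.*

*Proof.* There are at most $n^2$ iterations. At Line 4, inequality (2) puts a returned edge on the path of every pair, and (1) and (3) give the budgets.

Suppose that some multicut respects the budgets, and let $y^*_v$ count its edges between the root and $v$. Then $y^*$ satisfies (1)–(3) and $0\le y^*_v\le n-1$. By monotonicity, $y\ge y^*$ holds throughout, so the algorithm does not fail. □

**Additive approximation.** Define ranks $\rho(v)$ from the leaves up. A leaf has rank 0. For any other vertex $u$, let $\rho(u)$ be the least number such that
$$\rho(u)\ge\rho(v)\quad\text{and}\quad 2\rho(u)\ge\rho(v)+\rho(v')+1$$
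for all children $v$, and all pairs of distinct children $v,v'$, respectively. Ranks are dyadic rationals with $O(n)$ bits.

Let $n_u$ be the size of the subtree at $u$. For distinct children we have $4n_vn_{v'}\le n_u^2$. By induction, $0\le\rho(u)\le\frac12\log n_u$.

**Lemma 2.2.** *A multicut of cost less than $\mathsf{opt}+\log n+2$ can be found in polynomial time.*

*Proof.* Find edge lengths $x\ge0$ minimizing $z$ subject to $1\le x(p)\le z$ for all $p\in\mathcal P$. Then $z\le\mathsf{opt}$. Let $\varphi(v)$ be the $x$-distance from the root to $v$, minus $\rho(v)$. This function does not decrease going down the tree. Cut each edge along which $\lfloor\varphi\rfloor$ increases.

For the path $p$ of the pair $(s_i,t_i)$,
$$\big(\varphi(s_i)-\varphi(a_i)\big)+\big(\varphi(t_i)-\varphi(a_i)\big)=x(p)+2\rho(a_i)-\rho(s_i)-\rho(t_i).\tag{4}$$
If $p$ is ascending, one term on the left is 0 and the right side is at least 1. Otherwise the right side is at least 2. In both cases some term on the left is at least 1, so $p$ is cut.

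On each half of $p$, the number of checkpoints exceeds the increase of $\varphi$ by less than 1. By (4), $p$ has fewer than $z+\log n+2$ checkpoints. □

**Theorem 2.3.** *There is a polynomial-time algorithm for MCP in trees with cost at most $\mathsf{opt}+\min\{\mathsf{opt},\log n+2\}$.*

*Proof.* Run LOWER with the budgets $(a_i,s_i,b)$ and $(a_i,t_i,b)$, for $b=1,2,\ldots$ in turn. It succeeds for some $b\le\mathsf{opt}$, and its output has cost at most $2b$. Return the better of this multicut and the one from Lemma 2.2. □

## 3 Hardness for every constant optimum

**Background.** A *Label Cover* instance has a bipartite set of *questions*, an alphabet $\Sigma$, and *constraints* $(u,w,\pi)$. Here $u$ is a left question, $w$ is a right question, and $\pi:\Sigma\to\Sigma$. A labeling $\lambda$ of the questions satisfies the constraint if $\pi(\lambda(u))=\lambda(w)$. The *value* is the largest fraction of constraints that one labeling satisfies.

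**Theorem 3.1** ([2, 20])**.** *For every $\delta>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish instances of value 1 from instances of value less than $\delta$.*

Fix $k\ge2$, and put $M=2^{k+1}$ and $\delta=1/M^2$. Choosing labels from lists at random shows that a no-instance has the following property.

> (L) There are no lists $L_q\subseteq\Sigma$, each of size at most $M$, with $\pi(L_u)\cap L_w\ne\emptyset$ for every constraint $(u,w,\pi)$.

In particular, a no-instance has $|\Sigma|>M$.

**Reduction.** A *test* is a triple $a=(q,r,S)$, where $q,r$ are questions, possibly equal, and $S\subseteq\Sigma^2$. It *names* $q$ and $r$. It is *true* under $\lambda$ if $(\lambda(q),\lambda(r))\in S$. Its *negation* is $\bar a=(q,r,\Sigma^2\setminus S)$. We write $[q=\alpha]$ for the test $(q,q,\{\alpha\}\times\Sigma)$.

We build a tree in which each edge carries a test.

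- The *trunk* has a vertex $(q,\sigma)$ for each question $q$ and each sequence $\sigma$ of distinct labels. All vertices with $\sigma$ empty are identified to form the root. The edge from $(q,\sigma)$ to its child $(q,\sigma\alpha)$ carries $[q=\alpha]$.
- Each trunk vertex other than the root is the top of its own *crown*, a complete tree of height $2k-2$. Each internal vertex $h$ of a crown has one child $ha$ in that crown for every test $a$. The edge to $ha$ carries $a$.

A path is *light* if at most $k$ of its edges carry true tests, under every labeling that satisfies the constraints among the questions named on the path. There are three kinds of pairs.

- (P1) For each constraint $(u,w,\pi)$, we pair $(u,\sigma)$ with $(w,\tau)$ whenever every $\alpha\in\Sigma$ has $\alpha\in\sigma$ or $\pi(\alpha)\in\tau$.
- (P2) In every crown, we pair each two siblings $ha$ and $h\bar a$.
- (P3) For each light path with exactly $2k$ edges, we attach a new leaf to one end and pair it with the other end. The new edge carries no test and lies on the path of no other pair.

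For fixed $k$ the tree has polynomial size. A path with $2k$ edges names at most $4k$ questions, so lightness can be checked by enumeration.

**Lemma 3.2.** *If the Label Cover instance has value 1, then $\mathsf{opt}\le k$.*

*Proof.* Take a labeling that satisfies all constraints, and cut every edge that carries a true test. A path of kind (P1) gets one or two checkpoints. A path of kind (P2) gets exactly one. A path of kind (P3) gets at most $k$, and if it gets none we cut its new edge. □

From now on we fix a no-instance and a multicut $E'$. We will find a light path with $2k$ edges, all in $E'$. It will consist of two trunk edges whose tests exclude each other, and $2k-2$ crown edges whose tests almost pair off into negations. The next lemma supplies the trunk edges.

**Lemma 3.3.** *For some trunk vertex $(q,\sigma)$, at least $M$ of the edges to its children $(q,\sigma\alpha)$ are in $E'$.*

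*Proof.* Suppose not. For each $q$, descend from the root through vertices $(q,\cdot)$, using edges outside $E'$, for as long as possible. Say we stop at $(q,\sigma_q)$. Let $L_q$ be the set of labels not in $\sigma_q$. The edges for all these labels are in $E'$, so $|L_q|<M$.

Consider a constraint $(u,w,\pi)$. The vertices $(u,\sigma_u)$ and $(w,\sigma_w)$ are not separated, so they fail the condition in (P1). Hence some $\alpha\in L_u$ has $\pi(\alpha)\in L_w$. This contradicts (L). □

An *orientation* is a set of tests containing exactly one of $a,\bar a$ for every $a$. Every orientation contains many pairs of tests that can be true together only in mutually exclusive situations.

**Lemma 3.4.** *Let $F$ be an orientation and $q$ a question. There are a question $r$, distinct elements $(\alpha_i,\beta_i)\in\Sigma^2$, and tests $a_i,b_i\in F$, for $1\le i\le M$, with the following property. If $\lambda$ satisfies the constraints among the questions named by $a_i$ and $b_i$, and makes both tests true, then $(\lambda(q),\lambda(r))=(\alpha_i,\beta_i)$.*

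*Proof.* For each question $r$, let $f_r(S)=1$ if $(q,r,S)\in F$, and $f_r(S)=0$ otherwise. Call $z\in\Sigma^2$ *pivotal* for $r$ if $f_r(S)=1$ and $f_r(S\triangle\{z\})=0$ for some $S$. Since $f_r(\emptyset)\ne f_r(\Sigma^2)$, every $r$ has a pivotal element.

For such $z$ and $S$, both $(q,r,S)$ and the negation of $(q,r,S\triangle\{z\})$ lie in $F$. They can both be true only if $(\lambda(q),\lambda(r))=z$. So we are done if some $r$ has $M$ pivotal elements. Assume that none does.

For a constraint $(u,w,\pi)$, write $S^\pi=\{(\alpha,\beta):(\alpha,\pi(\beta))\in S\}$. Suppose that $f_u(S^\pi)\ne f_w(S)$ for some constraint and some $S$. Complementing $S$ if necessary, $F$ contains $(q,u,S^\pi)$ and the negation of $(q,w,S)$. These are never both true when the constraint holds. We use this pair $M$ times, with any $r$ and any distinct $(\alpha_i,\beta_i)$.

In the remaining case, $f_u(S^\pi)=f_w(S)$ for all constraints and all $S$. Let $(\alpha,\gamma)$ be pivotal for $w$. Then toggling the whole set $\{\alpha\}\times\pi^{-1}(\gamma)$ changes $f_u$ at some argument. Toggling its elements one at a time shows that one of them is pivotal for $u$. So the second coordinates of the pivotal elements form lists that contradict (L). □

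**Runs.** The difficulty is that $E'$ may behave differently at every vertex of a crown. By (P2), each internal crown vertex $h$ has an orientation $F_h$ such that the edge to $ha$ is in $E'$ for all $a\in F_h$. Fix these orientations.

The *$a$-run* from $h$ descends by moving from the current vertex $g$ to $ga$ if $a\in F_g$, and to $g\bar a$ otherwise. All its edges are in $E'$. Let $W_{h,a}(t)$ be the number of $a$'s minus the number of $\bar a$'s in its first $t$ steps.

A set of edges is *balanced* if it carries every test as often as its negation. Under any labeling, exactly half of its edges carry true tests.

**Lemma 3.5.** *Let $u,v$ be crown vertices, each with at least $L$ levels below it. If $\theta\equiv L\pmod2$ and $W_{u,a}(L)\le\theta\le W_{v,a}(L)$, then $W_{u,a}(t)+W_{v,a}(L-t)=\theta$ for some $0\le t\le L$.*

*Proof.* The sum always has the parity of $L$, and it changes by at most 2 when $t$ increases by 1. It is at least $\theta$ at $t=0$ and at most $\theta$ at $t=L$. □

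**Lemma 3.6.** *Some light path with $2k$ edges is contained in $E'$.*

*Proof.* Consider the crowns at $M$ children given by Lemma 3.3. For each crown, record the set of lengths of the balanced paths in $E'$ that descend from its top. This is a subset of $\{0,2,\dots,2k-2\}$ containing 0, so there are $2^{k-1}$ possibilities. As $M=4\cdot2^{k-1}$, four crowns have the same set $\Lambda$. Number them $1,\dots,4$. The trunk edges above them carry $[q=\gamma_1],\dots,[q=\gamma_4]$, with distinct labels $\gamma_i$.

Choose $s,s'\in\Lambda$ with $s+s'\le2k-2$ and $s+s'$ as large as possible. Put $R=2k-2-s-s'$, which is even. In crown $i$, let $u_i$ and $v_i$ be the lower ends of balanced paths as above, of lengths $s$ and $s'$.

For $i\ne j$, the path from $u_i$ to $v_j$ lies in $E'$. It consists of two trunk edges and a balanced set. We will extend one such path by $R$ edges of $E'$. If the added edges are balanced, the result is light, since it has at most $1+(k-1)$ true tests. In particular we may assume $R>0$.

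Let $h$ be any of the vertices $u_i,v_i$. By the maximality of $s+s'$, we have $W_{h,a}(t)\ne0$ for all tests $a$ and all $1\le t\le R$. Hence the first step determines the sign:
$$\text{for }1\le t\le R,\qquad W_{h,a}(t)\ge1\text{ if }a\in F_h,\qquad W_{h,a}(t)\le-1\text{ if }a\notin F_h.\tag{5}$$

*Case 1: $F_{u_i}\ne F_{v_j}$ for some $i\ne j$.* Pick $a\in F_{v_j}\setminus F_{u_i}$. By (5), Lemma 3.5 applies with $L=R$ and $\theta=0$. The two runs that it provides form a balanced extension with $R$ edges.

*Case 2: otherwise.* Then $F_{v_2}=F_{u_1}=F_{v_4}$. Apply Lemma 3.4 to this orientation $F$ and to $q$. At least $M/2$ indices have $\alpha_i\notin\{\gamma_1,\gamma_2\}$, or at least $M/2$ have $\alpha_i\notin\{\gamma_3,\gamma_4\}$. By symmetry assume the former. Since $M/2\ge k-1$, we may assume that these indices include $1,\dots,k-1$. Write
$$c_1,c_2,\dots,c_{2k-2}\quad\text{for}\quad a_1,b_1,\dots,a_{k-1},b_{k-1}.$$

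We extend the path from $u_1$ to $v_2$ in stages $j=1,2,\dots$, starting with $h=u_1$ and $L=R$. Here $h$ is the current end of the path in crown 1, and $L$ is the number of edges still to be added. We stop when $L=0$. Stage $j$ does one of two things.

- If $W_{h,c_j}(t)=1$ for some $t\le L$, follow the $c_j$-run from $h$ for $t$ steps. Update $h$ and decrease $L$ by $t$. The added edges form a balanced set plus one edge carrying $c_j$.
- Otherwise $W_{h,c_j}(L)\le0$, whereas $W_{v_2,c_j}(L)\ge1$ by (5). Apply Lemma 3.5 to $h$ and $v_2$, with $\theta\in\{0,1\}$ of the same parity as $L$. Extend both ends along the two runs and stop. The $L$ added edges form a balanced set plus $\theta$ edges carrying $c_j$.

Each stage adds at least one edge, so there are at most $R\le2k-2$ stages. In the end, the $2k-2$ crown edges of the path form a balanced set plus edges carrying $c_1,\dots,c_J$, for some $J$. By parity, $J$ is even.

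Let $\lambda$ satisfy the constraints among the questions named on the path. The balanced set has $(2k-2-J)/2$ true tests. By Lemma 3.4, the other edges have at most $J/2$ true tests, plus one for each of the following events that holds:
$$\lambda(q)=\gamma_1,\qquad\lambda(q)=\gamma_2,\qquad(\lambda(q),\lambda(r))=(\alpha_i,\beta_i)\quad(1\le i\le J/2).$$
These events are mutually exclusive. The total is therefore at most $k$, and the path is light. □

**Theorem 3.7.** *For every constant $k\ge2$, it is NP-hard to distinguish instances of MCP in trees with $\mathsf{opt}\le k$ from those with $\mathsf{opt}\ge2k$.*

*Proof.* Yes-instances are handled by Lemma 3.2. In a no-instance, Lemma 3.6 shows that every multicut puts at least $2k$ checkpoints on some path of kind (P3). □

The case $k=1$ is Theorem 3.1 of [14].

## 4 A lower bound on the additive error

Reaching the additive term $\log n$ requires trees that branch in two almost everywhere. We obtain them from a coloring problem.

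**Background.** A Label Cover instance is a *4-to-1 game* if every label has at most four preimages under each map $\pi$. Its constraints may be weighted.

**Theorem 4.1** (Fei, Minzer and Wang [10])**.** *For every $\delta>0$ there is an alphabet for which it is NP-hard to distinguish 4-to-1 games of value 1 from those of value less than $\delta$.*

For a function $f$ on a finite product probability space, let $f=\sum_Sf_S$ be its Efron–Stein decomposition. Put
$$\mathrm{Inf}_i^{\le\Delta}(f)=\sum_{S\ni i,\ |S|\le\Delta}\|f_S\|_2^2 .$$
If $f$ is an indicator function, these influences sum to at most $\Delta$. A distribution on $X\times Y$ is *connected* if its support, viewed as a bipartite graph on $X$ and $Y$, is connected. We use the following standard consequence of Mossel's bounds [18, Theorem 1.14, Proposition 1.15 and Lemma 2.9].

**Theorem 4.2** ([18])**.** *Let $P$ be a connected distribution on a finite set $X\times Y$, and let $\eta>0$. There are $\tau>0$ and $\Delta$ such that the following holds for all $N$. If $A\subseteq X^N$ and $B\subseteq Y^N$ have marginal measure at least $\eta$, and $P^N(A\times B)=0$, then some coordinate $i$ has $\mathrm{Inf}_i^{\le\Delta}(1_A)\ge\tau$ and $\mathrm{Inf}_i^{\le\Delta}(1_B)\ge\tau$.*

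### 4.1 A coloring problem

Anbalagan et al. [1], using a theorem of Haight [13], constructed digraphs of large girth in which every small vertex set has a common neighbor. We need a version with uniform marginals. The induction below is modeled on Ruzsa's proof of Haight's theorem [21].

**Lemma 4.3.** *For every $g\ge0$ there are a finite digraph $H$ on a set $\Omega$, and a connected distribution $P$ on $\Omega^4\times\Omega^4$ with uniform marginals, such that:*

1. *$H$ has no closed directed walk of length between 1 and $g$;*
2. *if $P(x,y)>0$, then $x_i\to y_j$ is an arc of $H$ for all $i,j$.*

*Proof.* For $g=0$, take one vertex with a loop. Let $g\ge1$, and let $H,P$ work for $g-1$.

A *link* is a triple $(x,y,b)$ with $P(x,y)>0$ and $b\in\{0,1\}$. A *circuit* is a sequence of links $(x^t,y^t,b^t)$, $1\le t\le g$, together with positions $i_t,j_t$ such that $y^t_{j_t}=x^{t+1}_{i_{t+1}}$ for all $t$, cyclically. Its vertices $v_t=x^t_{i_t}$ form a closed walk in $H$.

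The pairs $(x^t,y^t)$ of a circuit are distinct. Indeed, if pairs $s<t$ coincide, then $v_t\to v_{s+1}$ is an arc by condition 2. This gives a closed walk of length $t-s<g$.

Let $\mathcal C$ be the set of circuits, and put $\Omega'=\Omega\times\{0,1\}^{\mathcal C}$. Write an element of $(\Omega')^4$ as $(x,\xi)$, where $\xi^C\in\{0,1\}^4$ for each $C\in\mathcal C$. To sample $((x,\xi),(y,\zeta))$ from $P'$, first draw $(x,y)$ from $P$ and a uniform bit $b$. Then draw each $(\xi^C,\zeta^C)$ independently and uniformly, subject to at most one equation: if $(x,y,b)$ is the $t$-th link of $C$, we require
$$\zeta^C_{j_t}=1-\xi^C_{i_t}\ \text{ if }t=1,\qquad \zeta^C_{j_t}=\xi^C_{i_t}\ \text{ if }t>1.$$
Given the link, each of $\xi$ and $\zeta$ is uniform. So $P'$ has uniform marginals. Let $H'$ have exactly the arcs required by condition 2 for $P'$.

Projection to $\Omega$ maps arcs to arcs, so $H'$ has no closed walk of positive length less than $g$. Suppose it has one of length $g$. The links and positions that give rise to its arcs form a circuit $C$. The $C$-bit then changes exactly once around the walk, which is impossible.

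For connectivity, fix $(x,y)$ in the support of $P$, and any $\xi,\xi'$. Each circuit contains at most one of the links $(x,y,0)$ and $(x,y,1)$. So a single $\zeta$ satisfies the equations for $\xi$ under the first link and for $\xi'$ under the second. Hence all left vertices $(x,\cdot)$ lie in one component. Every right vertex $(y,\zeta)$ is adjacent to one of them. Since $P$ is connected, so is $P'$. □

A coloring of a digraph is *proper* if the two ends of every arc get different colors.

**Lemma 4.4.** *Let $H$ be as in Lemma 4.3, with $g\ge1$. For every $K$, it is NP-hard to distinguish digraphs that have a homomorphism to $H$ from digraphs that have no proper $K$-coloring.*

*Proof.* Take $\tau,\Delta$ from Theorem 4.2 for $P$ and $\eta=1/K$. Put $\ell=16\Delta/\tau$, and start from a 4-to-1 game with $\delta=1/(K\ell^2)$.

The vertices of our digraph are the pairs $(u,x)$, with $u$ a left question and $x\in\Omega^\Sigma$. For any two constraints $(u,w,\pi)$ and $(u',w,\pi')$, possibly equal, we add the arc $(u,x)\to(u',x')$ if
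$$x(\alpha)\to x'(\alpha')\text{ in }H\quad\text{whenever }\pi(\alpha)=\pi'(\alpha').$$
If $\lambda$ satisfies all constraints, then $(u,x)\mapsto x(\lambda(u))$ is a homomorphism to $H$.

Conversely, take a proper $K$-coloring. For each $u$, choose a color $\kappa(u)$ whose class $A_u\subseteq\Omega^\Sigma$ has density at least $1/K$. Let
$$I_u=\{\alpha:\mathrm{Inf}_\alpha^{\le4\Delta}(1_{A_u})\ge\tau/4\}.$$
Then $|I_u|\le\ell$.

Consider two constraints as above with $\kappa(u)=\kappa(u')$. Group the coordinates of $A_u$ into the blocks $\pi^{-1}(\beta)$, and pad each block to size four with dummy coordinates. This gives a set $A\subseteq(\Omega^4)^\Sigma$ of the same density. Obtain $B$ from $A_{u'}$ and $\pi'$ in the same way. Since the coloring is proper, condition 2 gives $P^\Sigma(A\times B)=0$. By Theorem 4.2, some block $\beta$ has influence at least $\tau$ on both sets.

A set of coordinates that meets at most $\Delta$ blocks has size at most $4\Delta$. Therefore
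$$\mathrm{Inf}_\beta^{\le\Delta}(1_A)\le\sum_{\alpha\in\pi^{-1}(\beta)}\mathrm{Inf}_\alpha^{\le4\Delta}(1_{A_u}),$$
and likewise for $B$. It follows that $\pi(I_u)\cap\pi'(I_{u'})\ne\emptyset$.

Label each left question $u$ by a random element of $I_u$, or arbitrarily if $I_u$ is empty. At each right question $w$, some color is chosen by the left ends of at least a $1/K$ fraction of its constraints, by weight. Fix one such constraint $(u_0,w,\pi_0)$, and label $w$ by the image under $\pi_0$ of an independent random element of $I_{u_0}$. Every constraint of that color at $w$ is satisfied with probability at least $1/\ell^2$. So the game has value at least $\delta$. □

The next step combines the arc digraph argument of [15, 23] with a known way of finding large independent sets in shift graphs; see [22].

**Lemma 4.5.** *For every integer $c\ge1$ there is an $m$ such that, for every $K$, it is NP-hard to distinguish the following cases for a simple graph.*

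- *Yes: the vertices can be given strings $x_v\in\{0,1\}^m$ so that adjacent vertices agree in at most $m/c$ positions.*
- *No: the graph is not $K$-colorable.*

*Proof.* Take $H$ for $g=2c$, and let $m=|\Omega|!$. Put $K_g=K$ and $K_{j-1}=2^{K_j}$. Start from a digraph $G$ given by Lemma 4.4 for $K_1$ colors. We may assume that $G$ has no loops, since a loop identifies a no-instance.

Let $G_j$ be the digraph whose vertices are the directed walks of $G$ with $j$ vertices. It has an arc from $(v_1,\dots,v_j)$ to $(v_2,\dots,v_{j+1})$ for each walk $(v_1,\dots,v_{j+1})$. Thus $G_1=G$. We output the underlying graph of $G_g$.

Suppose $G_j$ has a proper $K_j$-coloring, with $j\ge2$. Color each vertex of $G_{j-1}$ by the set of colors of the walks obtained by appending one vertex to it. The color of $(v_1,\dots,v_j)$ lies in the set of $(v_1,\dots,v_{j-1})$ but not in the set of $(v_2,\dots,v_j)$. So $G_{j-1}$ has a proper $K_{j-1}$-coloring. This proves the no case.

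Now suppose that $G$ maps to $H$. The vertices of any walk with at most $g+1$ vertices have distinct images. Index the $m$ positions by the linear orders of $\Omega$. In each position, give the walk $(v_1,\dots,v_g)$ the parity of the index $i$ for which $v_i$ has the largest image. The two ends of an arc get different bits unless the largest of the $g+1$ images is the first or the last. This exception occurs for a fraction $2/(g+1)\le1/c$ of the orders. □

### 4.2 The reduction to *MCP*

Fix $c$, take $m$ from Lemma 4.5, and let $K=(c+1)^m$. We are given a graph with $N$ vertices and two integers $B,D\ge1$.

For each graph vertex $v$, attach a *stem* of $B$ edges to a common root. At the end of the stem attach a complete binary tree $T_v$ of height $mD$, whose child edges are marked 0 and 1. A leaf of $T_v$ is a binary string, which we divide into $m$ blocks of length $D$. If block $i$ has $\nu_i$ ones, the *type* of the leaf is
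$$(\lfloor c\nu_i/D\rfloor)_{i=1}^m\in\{0,\dots,c\}^m.$$

We pair the two ends of every stem edge, and every two siblings in each $T_v$. For each graph edge $vw$, we also pair each leaf of $T_v$ with each leaf of $T_w$ of the same type.

**Theorem 4.6.** *For every $0<\varepsilon<1$ there is a $k_0$ with the following property. Let $k(n)$ be an integer function, computable in time polynomial in $n$, with $k_0\le k(n)\le n^{1-\varepsilon}$ for all large $n$. Then it is NP-hard to distinguish instances of MCP in $n$-vertex trees with $\mathsf{opt}\le k(n)$ from those with*
$$\mathsf{opt}\ge k(n)+(1-\varepsilon)\min\{k(n),\log n\}.$$

*Proof.* We first analyze the construction. In the yes case, cut all stem edges. In block $i$ of $T_v$, cut all edges marked $x_v(i)$. This is a multicut, and the stem pairs and sibling pairs get one checkpoint each.

Consider paired leaves of $T_v$ and $T_w$, with $\nu_i$ and $\nu_i'$ ones in block $i$. If $x_v(i)\ne x_w(i)$, this block contributes at most $D+|\nu_i-\nu_i'|\le D+D/c$ checkpoints. Each of the at most $m/c$ other blocks contributes at most $2D$. Hence
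$$\mathsf{opt}\le2B+(1+2/c)mD.\tag{6}$$

In the no case, take any multicut. It contains all stem edges, and at least one of the two child edges at each internal vertex of $T_v$. So $T_v$ has a leaf whose whole path to the root is cut. Color $v$ by the type of this leaf. Some two adjacent vertices get the same color, and their leaves form a pair. Hence
$$\mathsf{opt}\ge2B+2mD.\tag{7}$$

Now let $c=\lceil6/\varepsilon\rceil$ and $k_0=\max\{3(m+2)/\varepsilon,\ 18/\varepsilon^2\}$. Put $n=(3N)^{\lceil3/\varepsilon\rceil}$, where we may assume that $N$ is large. Write $k=k(n)$ and $\mu=\min\{k,\log n\}$, so that $\mu\ge k_0$. Choose
$$D=\left\lfloor\frac{(1-\varepsilon/3)\mu}{m}\right\rfloor,\qquad B=\left\lfloor\frac{k-(1+2/c)mD}{2}\right\rfloor.$$
Then $D\ge1$. Also $(1+2/c)mD\le(1-\varepsilon^2/9)k\le k-2$, so $B\ge1$.

The bound in (6) is at most $k$. The bound in (7) is at least
$$k+(1-2/c)mD-2\ \ge\ k+(1-2\varepsilon/3)\mu-m-2\ \ge\ k+(1-\varepsilon)\mu.$$
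Finally, the tree has at most $N(k+2^{mD+1})\le3Nn^{1-\varepsilon/3}\le n$ vertices. We add unused leaves to reach exactly $n$. □

Take $k(n)=\lfloor\log n\rfloor$. Unless $\mathrm P=\mathrm{NP}$, it follows that for no fixed $\varepsilon>0$ can a polynomial-time algorithm guarantee $\mathsf{opt}+(1-\varepsilon)\log n$, or $(2-\varepsilon)\mathsf{opt}+o(\log n)$.

## 5 A lower bound for the shortest distance variants

Both reductions start from 3-SAT and use a *chain*. A chain has hubs $z_0,z_1,\dots$, and its $j$-th *bead* consists of middle vertices adjacent only to $z_{j-1}$ and $z_j$. A chain with pendant leaves has treewidth at most two. The first reduction is close to the forbidden pairs reduction in Section 6 of [14].

**Theorem 5.1.** *For every $\varepsilon>0$, both the free and the listed variant are NP-hard to approximate within $n^{1-\varepsilon}$, even on graphs of treewidth two.*

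*Proof.* Let the formula have size $N$, and let $L$ be a parameter.

*The free variant.* Make one bead for each clause, with one middle vertex for each of its literals. Chain together $L$ copies of this sequence of beads, and attach a leaf $t$ to the last hub. The pairs are $(z_0,t)$ and every two middle vertices that carry opposite literals.

If the formula is satisfiable, keep the two edges through one true literal in each bead, and cut all other edges. This is a multicut. Every vertex is at most one checkpoint away from the kept path, so the cost is at most 2.

Suppose the formula is unsatisfiable. If some copy could be crossed without meeting a checkpoint, the crossing would select one literal from each clause. No two selected literals would be opposite, since they remain connected. They would therefore give a satisfying assignment. Hence every $z_0$-$t$ path has at least $L$ checkpoints.

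*The listed variant.* Make $L$ beads, each with one middle vertex for every literal. In bead $j$, pair the two literals of each variable, and list only their two-edge path through $z_{j-1}$. For each clause $C$, attach a leaf $t_C$ to $z_L$ and create the pair $(z_0,t_C)$. For each literal of $C$, list the $z_0$-$t_C$ path that passes through this literal in every bead.

If the formula is satisfiable, cut all leaf edges and all edges at false literals. This is a multicut of cost 1.

Suppose the formula is unsatisfiable, and take any multicut. For every variable and every bead, one of the two edges on the listed path is cut. So one of the two literals of the variable has at least $L/2$ checkpoints on its path through the chain. Make that literal false. Some clause then has only false literals, and the cost is at least $L/2$.

In both reductions the gap is at least $L/2$ and $n=O(NL)$. For $L=N^{\lceil2/\varepsilon\rceil}$ and large $N$, the gap exceeds $n^{1-\varepsilon}$. □

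## 6 Discussion and open problems

Lemma 2.1 explains why the hardness proofs need paths that go up and then down. Arbitrary pairs are easy to separate as long as all limits on checkpoints concern ascending paths. All of the loss on trees comes from sharing a limit between the two halves of a route.

Our bounds agree exactly for constant $\mathsf{opt}$. For growing $\mathsf{opt}$ they agree up to a factor $1-\varepsilon$ in the additive term, and the lower-order term remains open. For example, is it NP-hard to distinguish $\mathsf{opt}\le k$ from $\mathsf{opt}\ge2k$ when $k$ is a small constant times $\log n$?

We have not addressed *MCP* in general graphs, or with weighted checkpoints. Even on trees, weights break the argument of Lemma 2.1, because the possible increments along an edge no longer form an interval of integers. It would be interesting to find the threshold for that version.

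## References

[1] Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta, and H. Wu. Large supports are required for well-supported Nash equilibria. In *APPROX*, 2015.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555, 1998.

[3] S. Atalig, M. Chrobak, P. Kolman, C. Mathieu, and H. R. Tiwary. Algorithms for connected multicuts of weighted trees. arXiv:2610.24886, 2026.

[4] P. Austrin, V. Guruswami, and J. Håstad. $(2+\varepsilon)$-Sat is NP-hard. *SIAM J. Comput.*, 46(5):1554–1573, 2017.

[5] S. Avvakumov, M. Filakovský, J. Opršal, G. Tasinato, and U. Wagner. Hardness of 4-colouring $G$-colourable graphs. arXiv:2504.07592.

[6] M. Bezem, R. Nieuwenhuis, and E. Rodríguez-Carbonell. The max-atom problem and its relevance. In *LPAR*, 2008.

[7] J. Brakensiek and V. Guruswami. Promise constraint satisfaction: structure theory and a symmetric Boolean dichotomy. In *SODA*, 2018.

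[8] M. Charikar, N. Gupta, and R. Schwartz. Local guarantees in graph cuts and clustering. In *IPCO*, 2017.

[9] I. Dinur, E. Mossel, and O. Regev. Conditional hardness for approximate coloring. *SIAM J. Comput.*, 39(3):843–873, 2009.

[10] Y. Fei, D. Minzer, and S. Wang. On the hardness of 4-to-1 games with perfect completeness. arXiv:2610.12378, 2026.

[11] N. Garg, V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18(1):3–20, 1997.

[12] V. Guruswami and S. Sandeep. $d$-to-1 hardness of coloring 3-colorable graphs with $O(1)$ colors. In *ICALP*, 2020.

[13] J. A. Haight. Difference covers which have small $k$-sums for any $k$. *Mathematika*, 20:109–118, 1973.

[14] M. Hajiaghayi, R. Khandekar, G. Kortsarz, and J. Mestre. The checkpoint problem. *Theor. Comput. Sci.*, 452:88–99, 2012. Preliminary version in *APPROX*, 2010.

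[15] C. C. Harner and R. C. Entringer. Arc colorings of digraphs. *J. Combin. Theory Ser. B*, 13:219–225, 1972.

[16] A. Kasperski and P. Zieliński. On the approximability of minmax (regret) network optimization problems. *Inform. Process. Lett.*, 109(5):262–266, 2009.

[17] F. Kuhn, P. von Rickenbach, R. Wattenhofer, E. Welzl, and A. Zollinger. Interference in cellular networks: the minimum membership set cover problem. In *COCOON*, 2005.

[18] E. Mossel. Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.*, 19:1713–1756, 2010.

[19] J. Nelson. Notes on min-max multicommodity cut on paths and trees. Manuscript, 2009, as reported in [14].

[20] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803, 1998.

[21] I. Z. Ruzsa. Many differences, few sums. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.*, 51, 2008.

[22] W. T. Trotter and P. Winkler. Ramsey theory and sequences of random variables. *Combin. Probab. Comput.*, 7:221–238, 1998.

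[23] M. Wrochna and S. Živný. Improved hardness for $H$-colourings of $G$-colourable graphs. In *SODA*, 2020.
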